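# The Price of Myopic Subgoal Transitions in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to build a hierarchical policy is to fix subgoal regions and train options that travel between them as quickly as possible. Existing guarantees for such options require the states of a region to be nearly interchangeable. We ask how much the options lose when the regions are large, and we answer this question for rooms environments whose subgoal regions are doors. With convex rooms in the plane, some high-level plan is always within a factor $12.25$ of the shortest path, whatever the number, size and shape of the rooms and doors; the factor can exceed $8.25$. A constant bound persists when the rooms are arbitrary simple polygons, whereas one obstacle per room raises the worst case for $k$ doors to exactly $2^{k+1}-1$. For convex rooms of aspect ratio $A$ in any fixed dimension $d$, the worst case is $\Theta(\min\{\sqrt k,\,A^{(d-2)^2/(2d-5)}\})$.

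## 1 INTRODUCTION

Hierarchical reinforcement learning (RL) divides a long task into short ones that can be learned separately. In the framework of Jothimurugan et al. (2021), the user marks disjoint *subgoal regions*, an option is trained for each edge between regions, and a planner chooses a sequence of options. The options are myopic. Each heads for the part of its target that it can reach soonest, without regard to what follows. Myopia allows them to be trained in parallel and reused, but it may leave the agent badly placed for the next option.

Jothimurugan et al. bound the resulting loss when the regions are bottlenecks and every option behaves almost identically from all states of a region. In navigation, the second condition essentially asks for small regions, and it becomes stricter as regions are added. This leaves a basic question: *if the bottlenecks are wide, how much worse than optimal is the best plan built from myopic options?*

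We study this question for the dynamics of their room benchmarks, in which a point robot may move in any direction. We allow arbitrary floor plans and take the doors as subgoal regions. The *stretch* is the length of the best plan divided by the length of the shortest path. One might expect it to grow with the number $k$ of doors, since each option passes its error to the next. Whether it does depends on the rooms:

| Rooms | Worst-case stretch |
|---|---|
| Convex, in the plane | Between $8.25$ and $12.25$ |
| Simple polygons | $\Theta(1)$ |
| Polygons with obstacles | Exactly $2^{k+1}-1$ |
| Convex, aspect ratio at most $A$, in $\mathbb R^d$ | $\Theta(\min\{\sqrt k,\,A^{(d-2)^2/(2d-5)}\})$ |

None of these bounds involves the size of the doors.

**Illustrative example.** Cut a unit disc into thin wedge-shaped rooms, with doors along all the cuts but one. The robot starts on the rim of the first wedge, and the goal is at the tip of the last. The shortest path goes to the center at once and has length about $1$. The myopic robot always sees the next door right beside it, so it walks around the whole rim and travels about $2\pi+1$. In three dimensions the wedges can be stacked into a spiral staircase, and the robot makes many circuits. In the plane it runs out of floor after one. Our planar bounds formalize this observation: wasted motion uses up area, and fresh area becomes available only as fast as the optimal path advances.

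**Related work.** Dietterich (2000) observed that policies that are optimal for their own subtasks need not compose optimally. One remedy is to learn several options for each subproblem, indexed by the values at its exits (Hauskrecht et al., 1998; Wen et al., 2020). Another is to assume that the abstraction nearly preserves values or transitions (Abel et al., 2020; Jothimurugan et al., 2021). We keep one option per edge and make no such assumption. Zahavy et al. (2020) prove multiplicative guarantees for local choices of the order in which rewards are collected, and Liu and Jing (2026) study the loss from committing to a subtask. The loss studied here comes instead from where in a region an option ends.

Our options implement the greedy rule for convex body chasing (Friedman and Linial, 1993). Competitive chasing algorithms exist (Argue et al., 2020; Sellke, 2020), but they use the history of requests. The greedy rule is well known to have unbounded ratio even for lines in the plane. A standard bound on its squared step lengths (cf. Bubeck et al., 2019, Theorem 7) gives ratio $O(\sqrt k)$, which is the best earlier bound we know for convex rooms. For *nested* bodies, Argue et al. (2019) derive a bound independent of $k$ from a theorem of Manselli and Pucci (1991). Doors are disjoint rather than nested, and we use a different argument.

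The offline problem of visiting regions in order is studied by Dror et al. (2003) and Qi et al. (2023). The latter use volume packing to compare the sizes of disjoint fat regions with the length of a tour, with an unavoidable logarithmic loss. We also argue by packing, but we pack sets whose scale is the gap between the robot and the optimal path. In the plane this requires no fatness and loses no logarithm. Our exponential example adapts the doubling construction for greedy online matching (Kalyanasundaram and Pruhs, 1993).

## 2 PROBLEM FORMULATION

**Background.** An option consists of a policy, a set of initial states and a termination condition (Sutton et al., 1999). Given subgoal regions $\tilde{\mathcal S}$, a *subgoal transition* is an option that starts in a region $\tilde s$ and stops on entering another. Jothimurugan et al. (2021) call the transition for an edge $(\tilde s,\tilde s')$ *ideal* if it maximizes the time-discounted probability of reaching $\tilde s'$. Their algorithm R-AVI measures this from the best initial state, and their algorithm A-AVI averages over initial states. An *option policy* $\rho$ chooses an option whenever the previous one stops.

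Their Theorem 3.4 compares the resulting policy with the optimal policy $\pi^*$. It assumes $|\tilde{\mathcal S}|\varepsilon_T<1-\gamma$, where $\gamma$ is the discount factor and $\varepsilon_T$ is the largest variation of a time-discounted transition probability within a region. We drop this assumption.

**Problem formulation.** We consider the following environments.

**Definition 2.1.** A *floor plan* in $\mathbb R^d$ has finitely many *rooms*, which are compact sets with nonempty, pairwise disjoint interiors. Each room is convex or, if $d=2$, a polygon that may have holes. A *door* belongs to exactly two rooms and is a nonempty compact convex subset of their intersection. Two rooms share at most one door. The start $s_0$ and the goal $s_g$ are points, each belonging to one room. The subgoal regions are the doors, $\{s_0\}$ and $\{s_g\}$. Regions belonging to the same room are disjoint.

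The robot moves in continuous time at unit speed and changes rooms only through doors. Reaching the goal after distance $L$ earns $\gamma^L$. We assume the goal is reachable and write $L^*$ for the length of a shortest path.

For regions $\tilde s\ne\tilde s'$ of a common room, the *myopic option* follows a shortest path in that room from the current state to the set $\tilde s'$. Ties, which require holes, are broken arbitrarily. Grazing a third region does not stop the option, since an arbitrarily small detour would avoid it. The myopic option is fastest from every initial state, so it is ideal in the sense of both R-AVI and A-AVI.

**Definition 2.2.** The *stretch* $\sigma$ of a floor plan is the infimum of $L/L^*$ over all sequences of myopic options that lead from $s_0$ to $s_g$, where $L$ is the distance traveled.

Thus the best reward available from the options is $J(\pi^*)^\sigma$, where $J(\pi^*)=\gamma^{L^*}$. Our lower bounds apply to all sequences of options, including those that backtrack. Our upper bounds hold for the *canonical plan*, which visits the doors of a shortest path in order. It visits no region twice, so it is an option policy that depends only on the current region.

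## 3 PLANAR ROOMS

**Convex rooms.** Our first result is that errors in the plane cannot accumulate.

**Theorem 3.1.** *Every planar floor plan with convex rooms has*
$$\sigma\le 1+\tfrac87\left(\tfrac{9\pi}4+2\ln4\right)<12.25.$$
*The supremum of $\sigma$ over such floor plans is at least $1+\pi+\pi\varphi^2/2>8.25$, where $\varphi$ is the golden ratio.*

For the upper bound, we charge the robot's motion around the optimal path to a circular sector in the current room, and then show that disjoint sectors have small total arc length. For the lower bound, we arrange the wedges of our illustrative example along a golden spiral.

**Inexact options.** Learned options are not exactly ideal. Call an option *$\xi$-accurate* if it travels at most $\xi$ farther than the myopic option and stops in the target region within distance $\xi$ of where the myopic option stops. Such errors are not amplified by later options beyond a constant factor.

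**Theorem 3.2.** *In a planar floor plan with convex rooms, executing a canonical plan of $n$ steps with $\xi$-accurate options gives a path of length at most $12.25\,L^*+13.25\,n\xi$.*

**Nonconvex rooms.** A constant bound does not require convexity.

**Theorem 3.3.** *Every planar floor plan whose rooms are simple polygons has $\sigma\le10^4$.*

We have not optimized this constant. The floor plan as a whole may contain any number of cycles and obstacles. What matters is that no obstacle stands in the interior of a room.

**Theorem 3.4.** *Over planar floor plans with $k$ doors whose rooms may have holes, the supremum of $\sigma$ is $2^{k+1}-1$. It is approached by rectangular rooms with at most one rectangular obstacle each.*

## 4 ROOMS IN HIGHER DIMENSIONS

The spiral staircase uses many thin rooms. We show that both features are necessary and determine how they trade off. The *aspect ratio* of a convex room is its diameter divided by the diameter of the largest ball it contains.

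**Theorem 4.1.** *Fix $d\ge2$ and let $\alpha_d=(d-2)^2/(2d-5)$. For all $k\ge1$ and $A\ge1$, the supremum of $\sigma$ over floor plans in $\mathbb R^d$ with at most $k$ doors and convex rooms of aspect ratio at most $A$ is*
$$\Theta\big(\min\{\sqrt k,\ A^{\alpha_d}\}\big),$$
*where the constants depend only on $d$.*

For $d=2,3,4,5$, the exponent is $0,\ 1,\ 4/3,\ 9/5$. It arises from two constraints. To travel $\Lambda$ times its distance from the optimal path without closing that distance, the robot must cross $\Omega(\Lambda^2)$ rooms. On the other hand, for $d\ge4$ only $O(A^{d-2}\Lambda^{1/(d-2)})$ rooms can touch both paths along the way. The doors in our matching construction are line segments.

**Implications.** Our results suggest three guidelines for subgoal regions.

1. In planar navigation, bottlenecks need not be small if a constant factor in path length is acceptable.
2. Regions should separate the different ways around each obstacle, so that the planner, rather than an option, chooses among them.
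3. In higher dimensions, it suffices to keep the convex rooms between the regions well rounded.

These are statements about what the options can achieve. They do not imply that R-AVI or A-AVI finds the canonical plan. Rather, they show that any larger loss in these environments is due to planning or to imperfect learning.

## 5 CONCLUSIONS

We have determined, up to constant factors, the worst-case cost of myopic subgoal transitions in rooms environments with doors of any size. It is governed by the dimension and by the shape and topology of the rooms. The exact planar constant remains open, as does the extension to robots with momentum or steering constraints.

## References

Abel, D., Umbanhowar, N., Khetarpal, K., Arumugam, D., Precup, D., and Littman, M. (2020). Value preserving state-action abstractions. *AISTATS*.

Argue, C. J., Bubeck, S., Cohen, M. B., Gupta, A., and Lee, Y. T. (2019). A nearly-linear bound for chasing nested convex bodies. *SODA*.

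Argue, C. J., Gupta, A., Guruganesh, G., and Tang, Z. (2020). Chasing convex bodies with linear competitive ratio. *SODA*.

Bridson, M. R. and Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer.

Bubeck, S., Li, Y., Luo, H., and Wei, C.-Y. (2019). Improved path-length regret bounds for bandits. *COLT*.

Dietterich, T. G. (2000). Hierarchical reinforcement learning with the MAXQ value function decomposition. *JAIR*, 13.

Dror, M., Efrat, A., Lubiw, A., and Mitchell, J. S. B. (2003). Touring a sequence of polygons. *STOC*.

Friedman, J. and Linial, N. (1993). On convex body chasing. *Discrete & Computational Geometry*, 9.

Hauskrecht, M., Meuleau, N., Kaelbling, L. P., Dean, T., and Boutilier, C. (1998). Hierarchical solution of Markov decision processes using macro-actions. *UAI*.

Jothimurugan, K., Bastani, O., and Alur, R. (2021). Abstract value iteration for hierarchical reinforcement learning. *AISTATS*.

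Kalyanasundaram, B. and Pruhs, K. (1993). Online weighted matching. *Journal of Algorithms*, 14.

Liu, B. and Jing, Y. (2026). On semi-Markov suboptimality in hierarchical reinforcement learning. arXiv:2610.05338.

Manselli, P. and Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38.

Qi, B., Qi, R., and Chen, X. (2023). New approximation algorithms for touring regions. arXiv:2303.06759.

Sellke, M. (2020). Chasing convex bodies optimally. *SODA*.

Sutton, R. S., Precup, D., and Singh, S. (1999). Between MDPs and semi-MDPs. *Artificial Intelligence*, 112.

Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., and Singh, S. (2020). On efficiency in hierarchical reinforcement learning. *NeurIPS*.

Zahavy, T., Hasidim, A., Kaplan, H., and Mansour, Y. (2020). Planning in hierarchical reinforcement learning: Guarantees for using local policies. *ALT*.

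## A Proofs of Theorems

We begin with notation shared by the upper bounds. Any part of a path between two visits to one door can be replaced by a segment in that door without adding length. Hence some shortest path consists of $n$ pieces with the following properties. Piece $j$ has length $\ell_j$, lies in a room $C_j$, and joins $p_{j-1}\in\tilde s_{j-1}$ to $p_j\in\tilde s_j$, where both regions belong to $C_j$. The regions $\tilde s_0=\{s_0\},\dots,\tilde s_n=\{s_g\}$ are distinct, so $n\le k+1$.

We choose such a path with $n$ minimal. Two pieces in the same room are then disjoint, since otherwise we could switch between them at a common point and reduce $n$. If the rooms are convex, then $C_1,\dots,C_n$ are distinct, since two pieces in one room, and everything between them, could be replaced by one segment.

The canonical plan visits $\tilde s_1,\dots,\tilde s_n$. Let $q_0=s_0$, and let its $j$th option travel distance $c_j$ and stop at $q_j\in\tilde s_j$. Write $\operatorname{dist}_j$ for shortest-path distance in $C_j$, and set
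$$r_j=|q_j-p_j|,\qquad D_j=\operatorname{dist}_j(q_{j-1},p_j),\qquad \Delta_j=r_{j-1}+\ell_j-r_j.$$
The regions are convex and $r_0=r_n=0$, so
$$c_j\le D_j\le r_{j-1}+\ell_j=r_j+\Delta_j,\qquad \sum_j\Delta_j=\sum_j\ell_j=L^*.\tag{1}$$

If $C_j$ is convex or a simple polygon, then
$$\operatorname{dist}_j(q_{j-1},x)^2\ge c_j^2+|q_j-x|^2\qquad\text{for all }x\in\tilde s_j.\tag{2}$$
For convex rooms, this is the usual projection inequality. The same inequality holds for the nearest point of a complete convex subset of any CAT(0) space, because the angle at that point is at least $\pi/2$ (Bridson and Haefliger, 1999, II.2.4). A simple polygon is CAT(0), since it is obtained by gluing triangles along edges one at a time (ibid., II.11.1). Taking $x=p_j$ in (2) gives $r_j\le D_j$, and hence $\Delta_j\ge0$.

### A.1 Proofs of Theorems 3.1 and 3.2

Let $\theta_j$ be the angle at $p_j$ between $q_{j-1}$ and $q_j$, with $\theta_j=0$ if $r_j=0$.

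**Lemma A.1.** *If $C_j\subseteq\mathbb R^d$ is convex, then $\theta_j\le\pi/2$ and $c_j\le\Delta_j+r_j\theta_j$. Moreover, $C_j$ contains a circular sector with apex $p_j$, radius $r_j$ and angle $\theta_j$.*

*Proof.* If $r_j=0$, this follows from (1). Otherwise, the triangle $q_{j-1}q_jp_j$ lies in $C_j$, and its angle at $q_j$ is at least $\pi/2$ by (2). So $\theta_j\le\pi/2$, and every point of $[q_{j-1},q_j]$ is at distance at least $r_j$ from $p_j$. The triangle therefore contains the sector. One can go from $q_{j-1}$ to $q_j$ by moving $D_j-r_j\le\Delta_j$ toward $p_j$ and then following the arc of the sector. ∎

The next lemma bounds the total length of these arcs.

**Lemma A.2.** *Let $p_0,\dots,p_n\in\mathbb R^2$ and $r_j,\ell_j\ge0$ satisfy $r_0=0$, $|p_j-p_{j-1}|\le\ell_j$ and $r_j\le r_{j-1}+\ell_j$. If sectors with apices $p_j$, radii $r_j$ and angles $\theta_j$ have disjoint interiors, then*
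$$\sum_j r_j\theta_j\le\tfrac87\left(\tfrac{9\pi}4+2\ln4\right)\sum_j\ell_j.$$

*Proof.* For $r>0$, define
$$\phi_r(x)=\frac1{\max\{|x|,r/4\}},\qquad f_{p,r}(x)=\phi_r(x-p)\,\mathbf 1(|x-p|\le r),$$
and let $f_{p,0}=0$. In polar coordinates, the integral of $f_{p,r}$ over a sector with apex $p$, radius $r$ and angle $\theta$ is $\frac78r\theta$. In particular, $\int f_{p,r}=\frac{7\pi}4r$. For $0<r\le r'$, we have $\phi_r\ge\phi_{r'}$ and $\int(\phi_r-\phi_{r'})=\frac\pi4(r'-r)$.

Let $G(f,g)=\int(g-f)_+$, which satisfies the triangle inequality. By the preceding identity,
$$G(f_{p,r'},f_{p,r})\le\tfrac\pi4(r'-r)\qquad(0\le r\le r').\tag{3}$$
We claim also that
$$G(f_{p,r},f_{p',r+\ell})\le(2\pi+2\ln4)\,\ell\qquad(|p-p'|\le\ell).\tag{4}$$
Suppose first that $r>0$. Since $B(p,r)\subseteq B(p',r+\ell)$,
$$\begin{aligned}
G(f_{p,r},f_{p',r+\ell})&=\tfrac{7\pi}4\ell+G(f_{p',r+\ell},f_{p,r})\\
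&\le\tfrac{7\pi}4\ell+\tfrac\pi4\ell+\int_{B(p,r)}\big(\phi_r(x-p)-\phi_r(x-p')\big)_+\,dx.
\end{aligned}$$
Write the difference in the last integral as the integral of a directional derivative along $[p,p']$. For a unit vector $u$, the last integral is then at most
$$\ell\int_{B(0,r+\ell)}(\partial_u\phi_r)_+=\ell\int_{r/4}^{r+\ell}\frac{dt}t\int_0^{2\pi}(\cos\omega)_+\,d\omega=2\ell\ln\frac{4(r+\ell)}r.$$
Now split the move from $(p,r)$ to $(p',r+\ell)$ into $m$ equal moves, apply this estimate to each, and let $m\to\infty$. This proves (4) for $r>0$. The case $r=0$ follows by continuity in $L^1$.

Finally, put $f_j=f_{p_j,r_j}$. We pass from $f_{j-1}$ to $f_j$ through $f_{p_j,r_{j-1}+\ell_j}$, using (4) and then (3). The sectors have disjoint interiors and $f_0=0$, so
$$\begin{aligned}
\tfrac78\sum_jr_j\theta_j&\le\int\max_jf_j\le\sum_jG(f_{j-1},f_j)\\
&\le(2\pi+2\ln4)\sum_j\ell_j+\tfrac\pi4\sum_j(r_{j-1}+\ell_j-r_j).
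\end{aligned}$$
The last sum is at most $\sum_j\ell_j$. ∎

#### A.1.1 Proof of the Upper Bounds

The sectors in Lemma A.1 lie in distinct rooms, so Lemma A.2 applies to them. By (1), $\sum_jc_j\le L^*+\sum_jr_j\theta_j$. This gives the upper bound in Theorem 3.1.

For Theorem 3.2, let $\hat q_j$ be the actual stopping point of option $j$, with $\hat q_0=s_0$. Let $q_j$ be the point of $\tilde s_j$ nearest to $\hat q_{j-1}$. Keep $r_j=|q_j-p_j|$, and define $c_j$, $D_j$ and $\theta_j$ using $\hat q_{j-1}$ in place of $q_{j-1}$. Then $D_j\le r_{j-1}+\ell_j+\xi$, so the same argument applies with $\ell_j+\xi$ in place of $\ell_j$. It gives $\sum_jc_j\le12.25(L^*+n\xi)$, and the robot travels at most $n\xi$ more than this. ∎

#### A.1.2 Proof of the Lower Bound

Fix $m$. The classical golden spiral consists of quarter discs $Q_1,\dots,Q_m$ inscribed in the successive squares of a golden rectangle. They have disjoint interiors, centers $o_i$, and radii $a_i=\varphi^{i-m}$. The last radius of $Q_i$ lies in the first radius of $Q_{i+1}$ and has the same outer endpoint, so $|o_{i+1}-o_i|=a_{i+1}-a_i$. The last radius of $Q_m$ lies on a side of the rectangle. We can therefore extend $Q_m$ to a sector of angle $3\pi/2$ by adding a half disc outside the rectangle.

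Cut all the sectors into angles $\delta=\pi/(2N)$, and take the inscribed isosceles triangles as rooms. The door between consecutive triangles is their common segment with length $N^{-2}$ removed at its inner end. The start is the outer endpoint of the first radius of $Q_1$. The goal is $o_m$, in the last triangle. As $N\to\infty$, the path through the inner endpoints of the doors shows that
$$L^*\le a_1+\sum_{i<m}(a_{i+1}-a_i)+o(1)=1+o(1).$$

Consider any sequence of options after its last visit to the start. Projection onto a door moves the outer endpoint of an adjacent radius to within $1-\cos\delta\le\delta^2$ of the door's own outer endpoint. Projections are nonexpansive, so after $i$ steps to doors, the robot is within $i\delta^2$ of the outer endpoint of its current door. For $i\le N^{3/2}$ this distance is $o(1)$. During these steps, crossing a triangle with legs of length $a$ therefore costs at least $(a-o(1))\sin\delta$.

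A sequence with more than $N^{3/2}$ steps thus has length $\Omega(\sqrt N)$. Any shorter sequence crosses every triangle before the last, and then travels $1-o(1)$ to the goal. In either case its length is at least
$$\tfrac\pi2\sum_ia_i+\pi+1-o(1).$$
As $m\to\infty$, we have $\sum_ia_i\to(1-1/\varphi)^{-1}=\varphi^2$. ∎

### A.2 Proof of Theorem 3.3

We first reduce the problem to a single scale. The reduction uses only (1) and (2), and we will also use it for Theorem 4.1.

Divide the steps into *phases*, beginning with $a=0$. The phase starting at $a<n$ consists of the steps $a+1,\dots,b$, where $b>a$ is the first index such that
$$\sum_{a<j\le b}(\ell_j+\Delta_j)\ge r_a/2.$$
Such an index exists because $\sum_{j>a}\Delta_j\ge r_a$. The next phase starts at $b$. We call the steps $a<j<b$ *inner*.

If there are inner steps, then $r_a>0$, and we *normalize* the phase by scaling so that $r_a=1$. Then $\sum_{\text{inner}}(\ell_j+\Delta_j)\le\frac12$. Consequently,
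$$\tfrac12\le r_j\le\tfrac32\quad\text{and}\quad|p_j-p_a|\le\tfrac12\qquad(a\le j<b),\tag{5}$$
and every inner step satisfies
$$D_j\le\tfrac32,\qquad c_j^2\le D_j^2-r_j^2\le3\Delta_j.\tag{6}$$

**Lemma A.3.** *If $\sum_{\mathrm{inner}}c_j\le\Lambda$ in every normalized phase, then $\sigma\le4\Lambda+7$.*

*Proof.* In the original scale, $c_b\le r_{b-1}+\ell_b\le\frac32r_a+\ell_b$. So a phase costs at most $(\Lambda+\frac32)r_a+\ell_b$. The sum of $r_a$ over all phases is at most $2\sum_j(\ell_j+\Delta_j)=4L^*$. ∎

Now suppose that the rooms are simple polygons. A *chord* of a room is an open segment in its interior with both endpoints on its boundary.

**Lemma A.4.** *For each inner step $j$ of a normalized phase, there is a possibly empty set $T_j\subseteq B(p_a,2)$ that is a union of chords of $C_j$ from $\tilde s_{j-1}$ to $\tilde s_j$ and satisfies*
$$c_j\le25(\ell_j+\Delta_j)+160\operatorname{area}(T_j).$$

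*Proof.* If $c_j>\frac18$, then $c_j\le8c_j^2\le24\Delta_j$. If $c_j\le\frac18<\ell_j$, then $c_j\le\ell_j$. In both cases we take $T_j=\varnothing$. So assume $c_j,\ell_j\le\frac18$.

Choose coordinates with $q_j=(0,0)$ and $p_j=(r_j,0)$, and write $q_{j-1}=(u,y)$ and $p_{j-1}=(u',y')$. Then
$$|u|\le c_j,\qquad u'\ge r_j-\ell_j\ge\tfrac38,\qquad|y'|\le\ell_j,\qquad-u\le r_{j-1}-u'\le\Delta_j.$$
At abscissa $x$, the segment $[q_{j-1},p_{j-1}]$ has height $H(x)=(1-\tau)y+\tau y'$, where $\tau=(x-u)/(u'-u)$.

Consider the loop in $C_j$ formed by $[q_{j-1},p_{j-1}]$, piece $j$ of the shortest path, $[p_j,q_j]$, and the reversed path of option $j$. The option stays at abscissas at most $c_j$, and the piece stays at abscissas at least $\frac38$. For $c_j<x<\frac38$, the vertical line at $x$ therefore crosses the loop exactly twice, at $(x,0)$ and $(x,H(x))$. These points are distinct because the doors are disjoint.

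The loop has winding number $\pm1$ between the two crossings. It has winding number $0$ on the complement of $C_j$, which is connected and unbounded. Since the winding number is locally constant off the loop, the open segment between the crossings is a chord. Let $T_j$ be the union of these chords for $\frac18<x<\frac14$. It lies in $B(p_a,2)$ by (5). For these $x$ we have $0\le\tau\le\frac34$, so $|H(x)|\ge|y|/4-\ell_j$. Hence
$$|y|\le32\operatorname{area}(T_j)+4\ell_j.$$

Because $C_j$ is closed, it also contains the vertical segment between the doors at $x=c_j$. So we can walk from $q_{j-1}$ along its door to abscissa $c_j$, and then vertically to $w=(c_j,0)\in\tilde s_j$. Applying (2) to $w$ gives
$$\sqrt2\,c_j\le(c_j-u)+|H(c_j)-y|+|H(c_j)|\le c_j+\Delta_j+2|y|+2\ell_j.$$
As $1/(\sqrt2-1)<\frac52$, we obtain $c_j\le\frac52\big(\Delta_j+10\ell_j+64\operatorname{area}(T_j)\big)$. ∎

To prove the theorem, we show that the sets $T_j$ are disjoint. This is immediate for steps in different rooms. Suppose that $i<j$, $C_i=C_j$ and $T_i\cap T_j\ne\varnothing$. Pieces $i$ and $j$ of the shortest path are disjoint, so $j\ge i+2$, and $\tilde s_{i-1},\tilde s_i,\tilde s_{j-1},\tilde s_j$ are four disjoint arcs of the boundary of the room. A chord joining the first two crosses a chord joining the last two, so the two pairs alternate around the boundary. By the Jordan curve theorem, pieces $i$ and $j$ must then meet, which is a contradiction.

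It follows that $\sum_j\operatorname{area}(T_j)\le4\pi$. Lemma A.3 now applies with $\Lambda=12.5+640\pi$, and gives $\sigma<10^4$. ∎

### A.3 Proof of Theorem 3.4

Let $u_j=r_{j-1}+\ell_j$. By (1), $c_j\le u_j$ and $r_j\le c_j+D_j\le2u_j$. So $u_{j+1}\le2u_j+\ell_{j+1}$, and induction gives $u_j\le2^{j-1}(\ell_1+\dots+\ell_j)$. Summing over $j\le n\le k+1$ proves the upper bound.

For the lower bound, fix $1<\lambda<2$ and $0<\eta<2-\lambda$, and put $x_j=\lambda^j$. For $1\le j\le k+1$, let room $j$ be $[-1,2^k]\times[(j-1)\eta,j\eta]$. For $j\le k$, remove from it the obstacle
$$(0,x_j)\times\big((j-\tfrac23)\eta,\ (j-\tfrac13)\eta\big),$$
and let door $j$ be $[0,x_j]\times\{j\eta\}$. The start is $(1,0)$ and the goal is $(0,(k+1)\eta)$. Going left and then up shows that $L^*\le1+(k+1)\eta$.

From $(x_{j-1},(j-1)\eta)$, reaching door $j$ around the left of the obstacle costs at least $x_{j-1}$. Going around the right costs at most $x_j-x_{j-1}+\eta<x_{j-1}$. The myopic option therefore goes right, and it stops at the right endpoint $(x_j,j\eta)$. For the same reason, the backward option from that point returns to $(x_{j-1},(j-1)\eta)$.

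Every sequence of options must thus reach abscissa $x_k$ before going to the goal, and has length at least $2\lambda^k-1$. Let $\eta\to0$ and then $\lambda\to2$. ∎

### A.4 Proof of Theorem 4.1

The case $d=2$ is Theorem 3.1, so let $d\ge3$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $d$.

#### A.4.1 Proof of the Upper Bound

The bound in terms of $k$ is the standard one. By (1) and (2), $r_{j-1}\le\ell_1+\dots+\ell_{j-1}$, and
$$\sum_jc_j^2\le\sum_j\big((r_{j-1}+\ell_j)^2-r_j^2\big)=\sum_j(2r_{j-1}\ell_j+\ell_j^2)\le(L^*)^2.$$
The Cauchy–Schwarz inequality gives $\sigma\le\sqrt{k+1}$.

For the bound in terms of $A$, fix a normalized phase and let $\Lambda=\sum_{\text{inner}}c_j$. By Lemma A.3, it suffices to show that $\Lambda\lesssim A^{\alpha_d}$, and we may assume $\Lambda\ge1$. For each inner step, let $K_j=C_j\cap B(p_j,2)$. These sets lie in $B(p_a,3)$ and have disjoint interiors. Let $h_j\in(0,2]$ be the largest distance from a point of $K_j$ to the line through $p_j$ and $q_j$.

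**Lemma A.5.** *We have $\operatorname{vol}(K_j)\gtrsim h_jA^{2-d}$. Consequently, $\sum_jh_j\lesssim A^{d-2}$.*

*Proof.* By (5), $\operatorname{diam}C_j\ge\frac12$. Scaling $C_j$ about $p_j$ by the factor $1/(2\operatorname{diam}C_j)\le1$ shows that $K_j$ contains a ball of radius $1/(4A)$. It also contains a triangle with base $[p_j,q_j]$ and area at least $h_j/4$. For any proper affine subspace, some point of the ball is at distance at least $1/(4A)$ from it. Adding $d-2$ such points to the triangle, one at a time, produces a simplex in $K_j$ of the required volume. ∎

By (6), $q_{j-1}\in K_j$, so $h_j\ge D_j\sin\theta_j\ge\frac2\pi r_j\theta_j$. Lemmas A.1 and A.5 give
$$\Lambda\le\tfrac12+\tfrac\pi2\sum_jh_j\lesssim A^{d-2}.$$
This settles $d=3$. For $d\ge4$, we also need a local packing bound.

**Lemma A.6.** *For $0<h\le2$, the number of inner steps with $h/2<h_j\le h$ is $\lesssim A^{d-2}\min\{h^{-1},\Lambda h^{d-3}\}$.*

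*Proof.* The first bound follows from Lemma A.5. For the second, group these steps by the value of
$$\Big\lfloor h^{-1}\sum_{a<i\le j}(\ell_i+c_i)\Big\rfloor.$$
There are $\lesssim\Lambda/h$ groups, and any two steps $i,j$ in one group satisfy $|p_i-p_j|+|q_i-q_j|\le h$.

Fix a step $i$ in a group, and let $j$ be any step in that group. Each point of $K_j$ is within $h$ of a point $(1-t)p_j+tq_j$ with $|t|\le2/r_j\le4$. That point is within $5h$ of $(1-t)p_i+tq_i$. So all the sets $K_j$ of the group lie in $B(p_a,3)$ and within $6h$ of one line, which is a set of volume $\lesssim h^{d-1}$. By Lemma A.5, the group has $\lesssim A^{d-2}h^{d-2}$ steps. ∎

We sum Lemma A.6 over $h=2,1,\frac12,\dots$. The two bounds agree at $h=\Lambda^{-1/(d-2)}$, and for $d\ge4$ their minimum decays geometrically on both sides. So there are $\lesssim A^{d-2}\Lambda^{1/(d-2)}$ inner steps. By (6), $\sum_{\text{inner}}c_j^2\le\frac32$. The Cauchy–Schwarz inequality now gives
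$$\Lambda^2\lesssim A^{d-2}\Lambda^{1/(d-2)},$$
which is $\Lambda\lesssim A^{\alpha_d}$. ∎

#### A.4.2 Proof of the Lower Bound

We first build a cross-section in dimension $m=d-1\ge2$, and then take cones over it. For an integer $M\ge2$, set
$$N=\lceil M^{(m-2)/(m-1)}\rceil,\qquad K=(M^m-1)N^{m-1},\qquad\delta=\frac1{MN^{m-1}}.$$
Then $K\ge3$, $\delta\le\frac12$, $K\delta^2\le1$ and $K\delta\gtrsim M^{m-1}$.

**Lemma A.7.** *The cube $[0,1]^m$ contains distinct points $z_0,\dots,z_K$ and convex cells $P_1,\dots,P_K$ with disjoint interiors, such that $|z_j-z_{j-1}|=\delta$ and each $P_j$ contains $z_{j-1}$, $z_j$ and a ball of radius $\gtrsim1/(MN)$.*

*Proof.* Divide $[0,1]^m$ into $M^m$ equal cubes, and take a Hamiltonian grid path through their centers. Assign to each edge of this path the convex hull of the edge and the facet that it crosses. This hull is a union of two pyramids with apices at cube centers, so the hulls of different edges have disjoint interiors.

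Fix an edge. Scale by $M$, and choose coordinates in which the edge is $I=[-\frac12,\frac12]\times\{0\}^{m-1}$ and the facet is $\{0\}\times[-\frac12,\frac12]^{m-1}$. Let
$$F=\{0\}\times\{\tfrac12\}\times[-\tfrac12,\tfrac12]^{m-2}.$$
Divide $I$ into $N$ equal intervals $I_a$, and $F$ into $N^{m-2}$ equal cubes $F_b$. The cells of this edge are the sets $\operatorname{conv}(I_a\cup F_b)$.

These cells are images of boxes under the map $(x,t,y)\mapsto((1-t)x,\ t/2,\ ty)$, where $0\le t\le1$. The map is injective for $0<t<1$ and bi-Lipschitz for $\frac13\le t\le\frac23$. So the cells have disjoint interiors, and each contains a ball of radius $\gtrsim1/N$ before the scaling is undone.

Each $I_a$ lies in $N^{m-2}$ cells. Cut it into that many equal segments, and assign one to each cell. The points $z_j$ are the endpoints of all these segments, in order along the Hamiltonian path. ∎

Write $\hat z=(z,1)\in\mathbb R^d$, so that $1\le|\hat z|\le\sqrt d$. Let $\eta=\min\{1/(2\sqrt d),\,1/(K\delta)\}$. Define the floor plan as follows:

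- Room $j$ is $\{t\hat z: z\in P_j,\ \eta\le t\le1\}$, for $1\le j\le K$.
- The door between rooms $j$ and $j+1$ is $\{t\hat z_j:\eta\le t\le1\}$.
- The start is $\hat z_0/|\hat z_0|$ in room $1$, and the goal is $\eta\hat z_K$ in room $K$.

The rooms are convex and have disjoint interiors. Their aspect ratios are $\lesssim MN$, since their diameters are at most $\sqrt d$ and $(z,t)\mapsto t\hat z$ is bi-Lipschitz for $\frac12\le t\le1$. Moving radially to $t=\eta$ and staying at that level shows that $L^*\le1+\eta K\delta\le2$.

Let $\omega_j$ be the angle between $\hat z_{j-1}$ and $\hat z_j$, which is acute. The parallelogram spanned by these vectors has area $\delta$ times the distance from the origin to the line through them. That distance is between $1$ and $|\hat z_j|$, so
$$\delta/d\le\sin\omega_j\le\delta.$$
Orthogonal projection between consecutive rays therefore multiplies the squared norm by at least $1-\delta^2$. After at most $K$ such projections from the start, the squared norm is at most $1$ and at least $(1-\delta^2)^{1/\delta^2}\ge\frac14$. By the choice of $\eta$, these projections land in the doors, so they coincide with the myopic options.

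After its last visit to the start, any sequence of options makes at least $K-1$ moves to doors before it can reach the goal. Each of the first $K-1$ moves begins at norm at least $\frac12$ and costs at least $\delta/(2d)$. Hence
$$\sigma\ge\frac{(K-1)\delta}{4d}\gtrsim M^{m-1}.$$

Put $X=M^{m-1}$. The floor plan has $K-1\lesssim X^2$ doors, and its rooms have aspect ratio $\lesssim M^{(2m-3)/(m-1)}=X^{1/\alpha_d}$. If $\min\{\sqrt k,A^{\alpha_d}\}$ exceeds a sufficiently large constant, we can choose $M\ge2$ so that the limits $k$ and $A$ are respected and $X\gtrsim\min\{\sqrt k,A^{\alpha_d}\}$. Otherwise a single spherical room, which has $\sigma=1$, gives the bound. ∎
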